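\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Blag}{Blagoveshchenski\u{\i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\title{Identification of the coefficient of a viscoelastic string:\\ a short proof via scalar Volterra equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf\underline{Abstract}:}
We consider the viscoelastic string $w_t=N*(w_{xx}+qw)$, with a known kernel $N\in C^3$, $N(0)=1$, and an unknown continuous coefficient $q$. Pandolfi proved that the \Blag\ equation of this system is uniquely solvable, and deduced that $q$ can be reconstructed from the boundary response. We give a shorter proof. A Fourier transform along the segments $s+t=\mathrm{const}$ changes the equation into a family of scalar Volterra equations of the second kind. The argument applies to all square integrable inputs. It gives $q$ on $[0,T]$ from the response on $(0,2T)$, for each $T$ up to the length of the string.

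\section{Introduction}

The stress in a viscoelastic string depends on the whole history of the strain. In the linear model studied here, the displacement $w(x,t)$ obeys
\begin{equation}\label{model}
w_t=\int_0^t N(t-s)\,\cL w(s)\dd s,\qquad \cL=\partial_x^2+q(x),\qquad 0<x<L.
\end{equation}
The choice $N\equiv1$ gives the elastic string $w_{tt}=\cL w$. The string starts from rest and is driven at its left end:
\begin{equation}\label{cond}
w(x,0)=0,\qquad w(0,t)=f(t),\qquad w(L,t)=0.
\end{equation}
We write $w^f$ for the solution. One observes $y^f(t)=w^f_x(0,t)$, and the problem is to find $q$ from the map $f\mapsto y^f$.

Pandolfi solved this problem in~\cite{P}. He showed that the products
\begin{equation}\label{H}
H^{f,g}(s,t)=\int_0^L w^f(x,t)\,w^g(x,s)\dd x
\end{equation}
satisfy an equation which contains only $N$ and boundary data. His main theorem \cite[Theorem~6]{P} says that this equation has a unique, continuous solution. The products can therefore be computed without knowing $q$, and $q$ is then obtained from them.

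The proof in~\cite{P} brings the equation to the form of a perturbed wave equation in $(s,t)$. It inverts a Volterra operator in each variable, integrates by parts, removes two first order terms, applies d'Alembert's formula, and ends with a contraction estimate in a weighted $L^2$ space.

We keep the equation in integrated form. Its left side is then the difference of two convolutions with the same kernel $M(t)=\int_0^tN$, one in $s$ and one in $t$. Multiply by $e^{i\omega s}$ and integrate along $s+t=\tau$: the difference becomes a single convolution in $\tau$, with kernel $(e^{i\omega\tau}-1)M(\tau)$. For $\omega\ne0$, three derivatives give a Volterra equation of the second kind. This one step replaces all those listed above, and it needs no smoothness of the inputs.

We briefly indicate our sources. For the elastic string, the equation for the products is due to \Blag~\cite{Bl}. The passage from the products to $q$ is Belishev's boundary control method \cite{ABI,Be}, which we follow in the form adapted to~\eqref{model} in~\cite{P}. Absorbing the initial conditions into a convolution is familiar from Gurtin's work~\cite{G}. Reducing a convolution in several variables to convolutions in one variable is a known device in the study of Titchmarsh's theorem; see \cite{Li,Mi,W} for that theorem in several variables. Our contribution is its use for the \Blag\ equation. Among related papers, \cite{MMC} recovers a potential in a one-dimensional system with memory through Gelfand--Levitan equations, and \cite{AIW} recovers the kernel $N$ when $q=0$.

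Section~\ref{prel} states the facts we need on the direct problem. Section~\ref{blag} contains the new proof, and $q$ is identified in Section~\ref{ident}. The Appendix proves the facts of Section~\ref{prel} and checks that our solution of the \Blag\ equation is the mild solution of~\cite{P}. No result of~\cite{P} is used.

\subsection{Assumptions and notation}

Our hypotheses are those of~\cite{P}:
\begin{itemize}
\item $N$ is real, known and of class $C^3$, and time is scaled so that $N(0)=1$;
\item $q$ is real and continuous on $[0,L]$;
\item the data are the \emph{response operators} $R_T:f\mapsto y^f$, acting on functions on $(0,T)$. It is enough to know them on smooth inputs which vanish near $t=0$.
\end{itemize}

\paragraph{Notations.} Inputs are real, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(0,L)$. We put
\[
(k*v)(t)=\int_0^tk(r)v(t-r)\dd r,\qquad M(t)=\int_0^tN(r)\dd r,\qquad j(t)=t,\qquad \gamma=\tfrac12N'(0).
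\]
Thus $M(0)=0$ and $M'(0)=1$. For a function $F(s,t)$, convolution with $k$ in the first or in the second variable is written $k*_sF$ or $k*_tF$. We use Green's formula in the form
\begin{equation}\label{green}
\langle\cL a,b\rangle-\langle a,\cL b\rangle=\bigl[a'b-ab'\bigr]_0^L,\qquad a,b\in H^2(0,L).
\end{equation}

\section{Preliminaries}\label{prel}

We first recall the standard lemma on Volterra equations.

\begin{Lemma}\label{volt}
Let $X$ be a Banach space and $p\in\{1,2\}$. Let $V$ be a linear operator on $L^p(0,T;X)$ such that $\|(Vv)(t)\|^p\le C\int_0^t\|v(r)\|^p\dd r$. Then $I-V$ has the bounded inverse $\sum_{n\ge0}V^n$.
\end{Lemma}

Indeed, $\int_0^t\|V^nv\|^p\le\frac{(Ct)^n}{n!}\int_0^T\|v\|^p$ by induction. In particular, if $k$ is continuous and $z$ is integrable, then $v+k*v=z$ has exactly one integrable solution, which is continuous when $z$ is. Since $(M*v)''=v+N'*v$, convolution with $M$ is injective.

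One integration in time changes~\eqref{model} into $w=\cL(M*w)$. Accordingly, for $f\in L^2(0,T)$ we call $w^f\in C([0,T];L^2(0,L))$ a \emph{solution} of \eqref{model}--\eqref{cond} when $u^f=M*w^f$ belongs to $C([0,T];H^2(0,L))$ and
\begin{equation}\label{sol}
\cL u^f=w^f,\qquad u^f(0,t)=(M*f)(t),\qquad u^f(L,t)=0.
\end{equation}
The Appendix shows that these are the mild solutions used in~\cite{P}. The \emph{integrated response}
\[
Y^f(t)=u^f_x(0,t)
\]
is then a continuous function for every $f\in L^2(0,T)$.

The next theorem collects known properties of the direct problem (compare \cite{P,Pbook}). We prove it in the Appendix.

\begin{Theorem}\label{direct}
Let $T>0$.
\begin{enumerate}
\item Each $f\in L^2(0,T)$ has exactly one solution $w^f$. The maps $f\mapsto w^f$ and $f\mapsto Y^f$ are linear and bounded, with values in $C([0,T];L^2(0,L))$ and in $C[0,T]$.
\item If $f$ is smooth and vanishes near $0$, then $w^f\in C([0,T];H^2(0,L))$ and $Y^f=M*y^f$. The operator $R_T$ extends continuously from $\{f\in H^1(0,T):f(0)=0\}$ into $L^2(0,T)$, and the equality persists.
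\item $w^f(x,t)=0$ for $x>t$.
\item If $T\le L$, then $\Lambda_Tf=w^f(\cdot,T)|_{(0,T)}$ defines an isomorphism of $L^2(0,T)$. If $\xi=\Lambda_Tf$ is continuous on $[0,T]$, then so is $f$, and $\xi(T)=e^{\gamma T}f(0)$.
\end{enumerate}
\end{Theorem}

By items 1 and 2 and density, $R_T$ determines $Y^f$ on $[0,T]$ for every $f\in L^2(0,T)$. By uniqueness, $w^f(\cdot,t)$ depends only on the restriction of $f$ to $(0,t)$.

\section{The \Blag\ equation with memory}\label{blag}

For the elastic string and smooth inputs, $H=H^{f,g}$ solves $H_{tt}-H_{ss}=\Phi$, where
\begin{equation}\label{Phi}
\Phi(s,t)=f(t)y^g(s)-y^f(t)g(s).
\end{equation}
Two integrations in each variable give $j*_sH-j*_tH=j*_sj*_t\Phi$. In this form, the only effect of memory is to replace $j$ by $M$.

To see this, fix $T>0$ and $f,g\in L^2(0,2T)$. By~\eqref{sol},
\[
M*_sH^{f,g}=\langle\cL u^f(t),u^g(s)\rangle,\qquad
M*_tH^{f,g}=\langle u^f(t),\cL u^g(s)\rangle .
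\]
Subtract and use~\eqref{green}. We find that $H^{f,g}$ solves the \emph{\Blag\ equation}
\begin{equation}\label{B}
M*_sH-M*_tH=G,\qquad G(s,t)=(M*f)(t)\,Y^g(s)-Y^f(t)\,(M*g)(s).
\end{equation}
This is equation (16) of~\cite{P} integrated once in each variable, so the conditions on the axes are built into it. We consider it on the triangle
\[
\cT=\{(s,t):\ s\ge0,\ t\ge0,\ s+t\le2T\}\supset[0,T]\times[0,T],
\]
where $G$ is known from $R_{2T}$. For $F\in L^1(\cT)$ and real $\omega$, define $F_\omega\in L^1(0,2T)$ by
\[
F_\omega(\tau)=\int_0^\tau e^{i\omega s}F(s,\tau-s)\dd s .
\]
We also put $k_\omega(\tau)=(e^{i\omega\tau}-1)M(\tau)$.

\begin{Theorem}\label{main}
Let $T>0$ and $f,g\in L^2(0,2T)$. Equation~\eqref{B} has exactly one solution $H\in L^1(\cT)$. This solution is $H^{f,g}$, and it is continuous. For $\omega\neq0$, the function $H_\omega$ is the unique solution of
\begin{equation}\label{scalar}
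2i\omega H_\omega+k_\omega'''*H_\omega=G_\omega'''\qquad\text{on }(0,2T).
\end{equation}
For $0<\tau\le2T$ we have, with convergence in $L^2(0,\tau)$,
\begin{equation}\label{series}
H(s,\tau-s)=\frac1\tau\sum_{n\in\mathbb Z}H_{\omega_n}(\tau)\,e^{-i\omega_ns},\qquad \omega_n=\frac{(2n+1)\pi}{\tau}.
\end{equation}
\end{Theorem}

\begin{proof}
We have just seen that $H^{f,g}$ is a solution. It is continuous because $w^f$ and $w^g$ are continuous with values in $L^2(0,L)$.

Let $H\in L^1(\cT)$ be any solution. For any continuous kernel $k$, Fubini's theorem gives
\begin{equation}\label{rule}
(k*_sH)_\omega=(e^{i\omega\,\cdot}k)*H_\omega,\qquad (k*_tH)_\omega=k*H_\omega .
\end{equation}
Indeed, a delay $r$ in either variable delays $H_\omega$ by $r$, and a delay in $s$ also multiplies it by $e^{i\omega r}$. Hence~\eqref{B} implies
\begin{equation}\label{first}
k_\omega*H_\omega=G_\omega .
\end{equation}
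Now $k_\omega\in C^3$, $k_\omega(0)=k_\omega'(0)=0$ and $k_\omega''(0)=2i\omega$. So we may differentiate~\eqref{first} three times, the last time almost everywhere, and we obtain~\eqref{scalar}. For $\omega\ne0$ this is a Volterra equation of the second kind, and it determines $H_\omega$.

If $Z$ is the difference of two solutions, it follows that, for almost every $\tau$, we have $Z_\omega(\tau)=0$ for all rational $\omega\ne0$. But $\omega\mapsto Z_\omega(\tau)$ is the Fourier transform of the integrable function $s\mapsto Z(s,\tau-s)$, $0<s<\tau$. Being continuous, it vanishes identically. Thus $Z=0$.

Finally, \eqref{series} is the expansion in the orthogonal basis $\{e^{-i\omega_ns}\}$ of $L^2(0,\tau)$, chosen so that no $\omega_n$ is zero.
\end{proof}

\begin{Remark}
\leavevmode
\begin{itemize}
\item Inputs given on $(0,T)$ may be extended to $(0,2T)$ in any way. The solution on $[0,T]^2$ does not depend on the extension.
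\item The square alone would not give uniqueness. If $\phi$ is continuous and vanishes on $[0,T]$, then $\phi(s+t)$ solves the homogeneous equation on $[0,T]^2$. The proof in~\cite{P} also uses data up to time $2T$.
\item The uniqueness argument makes no reference to the space variable, and it needs only $N\in C^2$.
\item For $H^1$ inputs vanishing at $0$, equation~\eqref{B} is equivalent to the integral equation which defines mild solutions in~\cite{P}. See Proposition~\ref{mild}, and Remark~\ref{variants} for the other $H^1$ inputs. This comparison plays no part in the identification of $q$.
\end{itemize}
\end{Remark}

\section{Identification of $q(x)$}\label{ident}

Let $T\le L$. The \emph{connecting operator} $C_T=\Lambda_T^*\Lambda_T$ is invertible by Theorem~\ref{direct}, and
\[
\int_0^T(C_Tf)(t)\,g(t)\dd t=H^{f,g}(T,T).
\]
So Theorem~\ref{main} computes $C_T$ from $N$ and $R_{2T}$. As in \cite{ABI,P}, we steer the string to the unknown function $\xi\in C^2[0,L]$ defined by
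\begin{equation}\label{xi}
\xi''+q\xi=0,\qquad \xi(0)=0,\qquad \xi'(0)=1 .
\end{equation}

\begin{Theorem}\label{recon}
Let $0<T_0\le L$. The kernel $N$ and the operator $R_{2T_0}$ determine $q$ on $[0,T_0]$. Namely, for $0<T<T_0$ let $f^T$ be the solution of $C_Tf^T=M(T-\cdot)$. Then $f^T$ is continuous and
\begin{equation}\label{formula}
\xi(T)=e^{\gamma T}f^T(0),\qquad q(T)=-\frac{\xi''(T)}{\xi(T)} .
\end{equation}
At the endpoints and at the finitely many zeros of $\xi$, the coefficient is found by continuity.
\end{Theorem}

\begin{proof}
Let $g\in L^2(0,T)$. The functions $w^g(\cdot,T)$ and $u^g(\cdot,T)$ vanish on $(T,L)$, and $T<L$. Hence \eqref{green}, \eqref{sol} and \eqref{xi} give
\[
\int_0^T(\Lambda_Tg)\,\xi\dd x=\langle\cL u^g(T),\xi\rangle=u^g(0,T)=\int_0^TM(T-t)g(t)\dd t .
\]
This says that $\Lambda_T^*\xi=M(T-\cdot)=\Lambda_T^*\Lambda_Tf^T$. Therefore $\Lambda_Tf^T=\xi$ on $(0,T)$, and item 4 of Theorem~\ref{direct} gives the first formula in~\eqref{formula}. The second is~\eqref{xi}. The zeros of $\xi$ are simple, hence finite in number.
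\end{proof}

This is the algorithm of \cite[Sect.~4]{P}, with two small corrections: the sign of $q$ in~\eqref{xi}, and the factor $e^{\gamma T}$, which is the change in amplitude of the wave front.

\section{Appendix: the direct problem and the mild solutions}

Multiplying $w$, $f$ and $M$ by $e^{-\gamma t}$ preserves~\eqref{sol}. We make this change throughout the Appendix and keep the same letters. Then $M\in C^4$ and
\[
M(0)=0,\qquad M'(0)=1,\qquad M''(0)=0 .
\]
We use MacCamy's trick, as in \cite{P,Pbook}, in the following form. Let $\alpha=M'''(0)$, and let $K$ be the continuous solution of $K+M''*K=M^{(4)}-\alpha M''$. The function $M''-\alpha M-K*M$ has zero second derivative and zero initial data, so it vanishes. Since $M=j+j*M''$, we get
\begin{equation}\label{mac}
M=j+j*(\alpha M+K*M).
\end{equation}
Consequently, for integrable $v$ and $z$,
\begin{equation}\label{equiv}
v=M*z\quad\Longleftrightarrow\quad v=j*(z+\alpha v+K*v).
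\end{equation}
Indeed, $M*z$ solves the equation on the right, which has only one solution $v$.

\subparagraph*{The proof of Theorem~\ref{direct}.}
\emph{Item 1.} For $w\in C([0,T];L^2(0,L))$, being a solution is equivalent to
\begin{equation}\label{weak}
\langle w,\varphi\rangle=M*\bigl[\langle w,\cL\varphi\rangle+\varphi'(0)f\bigr]\qquad\text{for all }\varphi\in H^2\cap H^1_0(0,L).
\end{equation}
One direction is~\eqref{green}. For the other, let $u=M*w$ and solve $\tilde u_{xx}=w-qu$ with the boundary values in~\eqref{sol}. Then $\tilde u\in C([0,T];H^2(0,L))$. By~\eqref{weak}, $\tilde u-u$ is orthogonal to every $\varphi''$, so $\tilde u=u$.

Put $Bw=(q+\alpha)w+K*w$. By~\eqref{equiv}, condition~\eqref{weak} is the same as
\[
\langle w,\varphi\rangle=j*\bigl[\langle w,\varphi''\rangle+\langle Bw,\varphi\rangle+\varphi'(0)f\bigr].
\]
This is the weak form of $w_{tt}=w_{xx}+Bw$, with zero initial data and boundary values $f$ and $0$. By d'Alembert's formula with reflections, it is equivalent to
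\begin{equation}\label{dal}
w=w_0+DBw,
\end{equation}
where
\begin{align*}
w_0(x,t)&=\sum_{n\ge0}\bigl[f(t-x-2nL)-f(t+x-2(n+1)L)\bigr],\\
(DF)(x,t)&=\frac12\int_0^t\int_{x-t+\tau}^{x+t-\tau}F(\eta,\tau)\dd\eta\dd\tau .
\end{align*}
Here $f$ is zero for negative times, and $F$ is extended to be odd and $2L$-periodic in $\eta$. Equation~\eqref{dal} is the notion of mild solution used in~\cite{P}.

For square integrable $w$, the function $DBw$ is continuous, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{est}
|(DBw)(x,t)|^2\le C\int_0^t\|w(\cdot,\tau)\|^2\dd\tau .
\end{equation}
By Lemma~\ref{volt}, \eqref{dal} has the unique solution $w^f=\sum_{n\ge0}(DB)^nw_0$. The map $f\mapsto w_0$ is bounded into $C([0,T];L^2(0,L))$, and by \eqref{dal} and \eqref{est} so is $f\mapsto w^f$. The bound for $Y^f$ follows from $u^f_{xx}=w^f-qu^f$.

\emph{Item 2.} Let $f$ be smooth and zero near $0$. Solve $h+M''*h=f''$, so that $f=M*h$. Convolving~\eqref{sol} for $w^h$ with $M$ shows that $w^f=u^h\in C([0,T];H^2(0,L))$. Hence $Y^f=M*y^f$. Differentiating~\eqref{dal} at $x=0$ gives
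\begin{equation}\label{trace}
y^f(t)=\partial_xw_0(0,t)+\int_0^t(Bw^f)(t-\tau,\tau)\dd\tau .
\end{equation}
So $\|y^f\|_{L^2}\le C\|f\|_{H^1}$, and the rest follows by density.

\emph{Item 3.} We prove slightly more. Let $r\ge0$ and suppose that $f=0$ on $(0,r)$. Then $w_0=0$ for $x>t-r$, and $B$ preserves this property. If $F$ has the property, then $DF=0$ for $x\ge t-r$. To check this, note that $F(\cdot,\tau)=0$ for $\tau<r$. For $\tau\ge r$, the inner integral is taken within $(\tau-r,\,2L-\tau+r)$, where the extension of $F$ vanishes. Summing the series, we obtain
\begin{equation}\label{speed}
w^f=0\quad\text{for }x>t-r,\qquad DBw^f=0\quad\text{for }x\ge t-r .
\end{equation}
The case $r=0$ is item 3.

\emph{Item 4.} For $T\le L$ and $0<r<T$, equation~\eqref{dal} reads
\[
w^f(T-r,T)=f(r)+(Vf)(r),\qquad (Vf)(r)=(DBw^f)(T-r,T).
\]
The function $Vf$ is continuous on $[0,T]$. By~\eqref{speed}, $(Vf)(r)$ is unchanged when $f$ is replaced by $0$ on $(r,T)$. So \eqref{est} and item 1 give $|(Vf)(r)|^2\le C\int_0^r|f|^2$. By Lemma~\ref{volt}, $I+V$ is invertible, and hence so is $\Lambda_T$. If $\Lambda_Tf$ is continuous, then so is $f$, and $(\Lambda_Tf)(T)=f(0)$ because $(Vf)(0)=0$. Undoing the multiplication by $e^{-\gamma t}$ produces the factor $e^{\gamma T}$.\qed

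\subparagraph*{Comparison with the mild \Blag\ equation.}
The change made at the start of the Appendix multiplies $H$, $G$ and $\Phi$ by $e^{-\gamma(s+t)}$ and preserves~\eqref{B}. After it, the integral equation (20) of~\cite{P}, where $K$ is called $R_2$, is
\begin{equation}\label{mildeq}
H=D_0F,\qquad F=K*_tH-K*_sH+\Phi ,
\end{equation}
with
\[
(D_0F)(s,t)=\frac12\int_0^t\int_{|s-t+\tau|}^{s+t-\tau}F(\eta,\tau)\dd\eta\dd\tau .
\]

\begin{Proposition}\label{mild}
Let $f,g\in H^1(0,2T)$ vanish at $0$. Then \eqref{B} and \eqref{mildeq} have the same solutions in $L^1(\cT)$. Hence the mild solution exists, is unique and continuous, and equals $H^{f,g}$.
\end{Proposition}

\begin{proof}
Write $M_s$, $j_t$, and so on for the convolution operators on $L^1(\cT)$. They commute, and those with kernel $M$ or $j$ are injective. From~\eqref{mac},
\[
j_sj_t(M_s-M_t)=M_sM_t\bigl[j_s-j_t-j_sj_t(K_t-K_s)\bigr].
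\]
Also $G=M_sM_t\Phi$, by item 2 of Theorem~\ref{direct}. So~\eqref{B} is equivalent to $(j_s-j_t)H=j_sj_tF$. Next, with $F_0$ denoting $F_\omega$ at $\omega=0$,
\[
(j_s-j_t)D_0F=j_sj_tF-s\,(j*F_0)(t).
\]
For smooth $F$ supported inside $\cT$, this follows by integrating $U_{tt}-U_{ss}=F$, where $U=D_0F$, and using $U_s(0,t)=F_0(t)$. It extends to $L^1(\cT)$ by continuity.

For the function $F$ in~\eqref{mildeq}, rule~\eqref{rule} gives $F_0=\Phi_0$ and $M*M*\Phi_0=G_0$. Moreover $G_0=0$, by~\eqref{first} for $H^{f,g}$ with $\omega=0$. Thus $F_0=0$, and~\eqref{B} is equivalent to $(j_s-j_t)(H-D_0F)=0$. By the uniqueness argument of Theorem~\ref{main}, with $j$ in place of $M$, this means $H=D_0F$.
\end{proof}

\begin{Remark}\label{variants}
In~\cite{P} the fixed point is sought on the part $t\le T$ of $\cT$, and inputs with $f(0)\ne0$ are not excluded. For such inputs the pointwise value of~\eqref{trace} omits Dirac masses which $Y^f$ retains, so \eqref{B} is the equation to use for $H^{f,g}$. Neither variation affects the unique solvability of~\eqref{mildeq}. On either domain, the operator $H\mapsto D_0(K*_tH-K*_sH)$ satisfies an estimate of the form~\eqref{est}. So Lemma~\ref{volt} gives one square integrable solution for every integrable $\Phi$, and it is continuous because it lies in the range of $D_0$.
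\end{Remark}

\end{document}
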